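# On the Exact Risk of a Computationally Efficient Estimator for Exponential Family Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Shah and Wornell (2023) learn a $k$-parameter truncated exponential family by minimizing a convex loss that avoids the partition function. Their guarantee needs a bounded log-density, and their experiments on the cube led them to suggest that this requirement may be dispensable. We determine what happens without it.

The risk of their estimator is governed by one number, $\varepsilon_n=\mathbb E_{\mathcal U}\min\{1,\frac kn\frac{d\mathcal U}{df}\}$, where $\mathcal U$ is the uniform distribution and $f$ is the true one. We prove an upper bound of order $\varepsilon_n$ with no restriction on the parameter. For quadratic statistics on $[-1,1]^p$, we prove a matching lower bound at every parameter of Frobenius norm at most a constant $r$.

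A sharp threshold follows. The worst-case number of samples needed for error $\alpha$ is $\Theta(p^2/\alpha^2)$ if $r<3/2$, is $\Theta(p^{9/4}/\alpha^2)$ if $r=3/2$, and is $e^{(J(r)+o(1))p}$ with an explicit $J(r)>0$ if $r>3/2$. No tuning of the regularization penalty avoids the exponential cost.

## 1 Introduction

Let $\mathcal X\subset\mathbb R^p$ be bounded, let $\mathcal U$ be the uniform distribution on it, and let $\Phi$ be a matrix-valued natural statistic. A natural parameter $\Theta$ determines a centered energy, a partition function and a distribution:
$$H_\Theta(x)=\langle\!\langle\Theta,\Phi(x)-\mathbb E_{\mathcal U}\Phi\rangle\!\rangle,\qquad Z(\Theta)=\mathbb E_{\mathcal U}e^{H_\Theta},\qquad \frac{df_\Theta}{d\mathcal U}=\frac{e^{H_\Theta}}{Z(\Theta)}.$$
Given independent samples $x_1,\dots,x_n$ from $f=f_{\Theta^*}$, Shah, Shah and Wornell (2023), hereafter SSW, estimate $\Theta^*$ by
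$$\hat\Theta_n\in\arg\min_{\Theta\in\Lambda}\mathcal L_n(\Theta),\qquad \mathcal L_n(\Theta)=\frac1n\sum_{t=1}^ne^{-H_\Theta(x_t)},\tag{1}$$
where $\Lambda$ is a norm ball. This convex program never evaluates $Z$.

The sample complexity proved by SSW is polynomial in the number $k$ of parameters. It is exponential in $rd$, where $r$ bounds the norm of $\Theta^*$ and $d$ bounds the dual norm of $\Phi$. For quadratic statistics on the cube with the Frobenius norm, $d$ grows with $p$, so the guarantee is exponential in $p$ for every $r>0$. SSW nevertheless observed polynomial scaling in this setting (their Section 5.1), and suggested that the dual norm bound may not be needed in practice. This leads to our question: *how many samples does the estimator (1) need when the log-density is not bounded by a constant?*

### 1.1 Contributions

Our answer is in terms of
$$\varepsilon_n=\mathbb E_{\mathcal U}\min\Big\{1,\ \frac kn\,\frac{d\mathcal U}{df}\Big\}.\tag{2}$$
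This number is small when, on most of $\mathcal X$, the expected number of samples per unit of uniform mass far exceeds $k$.

#### 1.1.1 Risk: upper and lower bounds

Under a condition on $\Phi$ alone, satisfied by polynomial statistics of any fixed degree on the cube, the risk of (1) is $O(\varepsilon_n)$ for every $\Theta^*$ (Theorem 1). Theorem 2 is a general converse. When $H_{\Theta^*}$ has bounded variance under $\mathcal U$, the two results show that the sample complexity at a small fixed accuracy is of order exactly
$$k\,e^{D(\mathcal U\|f)},$$
where $D$ is the Kullback–Leibler divergence (Corollary 1).

For quadratic statistics, the risk is of order exactly $\varepsilon_n$ throughout any Frobenius ball. With no norm restriction at all, it is still bounded below by a fixed power of $\varepsilon_n$. Theorem 3 gives the precise ranges.

#### 1.1.2 A sharp threshold on the cube

The suggestion of SSW is correct up to Frobenius norm $3/2$ and false beyond it (Theorem 4). Beyond the threshold we exhibit two kinds of failure. A large positive eigenvalue can force exponentially many samples, whatever the penalty (Proposition 1). A large negative eigenvalue can replace the rate $1/n$ by an arbitrarily small power of $1/n$, for all polynomial sample sizes (Proposition 2).

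### 1.2 Comparison with the existing guarantees

Under the assumptions of SSW, $d\mathcal U/df\le e^{4rd}$ and hence $\varepsilon_n\le e^{4rd}k/n$. Where both sets of assumptions hold, Theorem 1 is therefore linear in $k$, whereas their Corollary 1 is quadratic.

Their asymptotic normality theorem concerns the limit $n\to\infty$, in which $n\varepsilon_n\to kZ(\Theta^*)Z(-\Theta^*)$. This limit can be misleading. In Proposition 2 it is exponential in $p$, although $O(p^2)$ samples give any fixed accuracy.

The explanation is that (1) clips its own weights. The loss weights each sample by $d\mathcal U/df$. With $k$ free parameters, the minimizer can cheaply suppress any sample whose weight exceeds $n/k$. An analysis that linearizes the full loss at $\Theta^*$ misses this effect.

### 1.3 Related Works

**The estimator and its relatives.** The loss (1) is an instance of the surrogate likelihood of Jeon and Lin (2006). Ryu, Shah and Wornell (2025) identify it with the inverse importance sampling objective of Pihlaja et al. (2010). They extend the guarantees of SSW to many forms of noise-contrastive estimation, again for bounded families. Lee et al. (2023) show that noise-contrastive estimation with Gaussian noise can have exponentially large error on product distributions. We know of no earlier matching bounds or threshold for (1).

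**Importance sampling.** Chatterjee and Diaconis (2018) show that estimating one integral takes about $e^{D}$ samples when the log-weight is concentrated. Ionides (2008) studies explicit clipping of weights. Block and Shetty (2026) use an integrated tail of the density ratio, of the same form as (2), for partition function estimation. In our setting the clipping is implicit, and its level $n/k$ is set by the number of parameters.

**Balancing weights.** Without the constraint, (1) is the dual of entropy balancing (Hainmueller, 2012). It can have a minimizer only if $\mathbb E_{\mathcal U}\Phi$ lies in the convex hull of the observed statistics, an event studied by Hayakawa et al. (2023).

**Tools.** We obtain curvature by the small-ball method (Mendelson, 2015). Our partition function estimates use the Gaussian linearization that is standard for Curie–Weiss models (Ellis and Newman, 1978).

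### 1.4 Useful notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|$ for the Frobenius and spectral norms, and $\mathbf 1$ for the all-ones vector. Positive constants $c,C$ may change from line to line. They never depend on $n$ or $p$. The relation $\asymp$ means equality up to such constants. We abbreviate $H=H_{\Theta^*}$, $Z=Z(\Theta^*)$ and $\varepsilon=\varepsilon_n$. Since $H$ is centered, $\log Z=D(\mathcal U\|f)\ge0$.

### 1.5 Outline

Section 2 gives the assumptions and examples, and Section 3 rewrites the loss. Section 4 presents the main results. Section 5 applies them to the settings of the experiments of SSW, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Natural statistic

The family is minimal and has $k$ parameters. Let $\varphi=(\varphi^1,\dots,\varphi^k)$ be an $L^2(\mathcal U)$-orthonormal basis of the span of the centered statistics. We identify $\Theta$ with its coordinate vector, so that $H_\Theta=\langle\Theta,\varphi\rangle$ and $|\Theta|^2=\mathbb E_{\mathcal U}H_\Theta^2$.

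**Assumption 1** (Regular statistic). There is $A\ge1$ such that $|\varphi(x)|^2\le Ak$ for all $x$, and $\mathbb E_{\mathcal U}\langle v,\varphi\rangle^4\le A|v|^4$ for all $v$.

This assumption does not involve $\Theta^*$.

### 2.2 Natural parameter

The set $\Lambda$ is compact and convex, and it contains $\Theta^*$. A lower bound must exclude sets such as $\Lambda=\{\Theta^*\}$, so our lower bounds use the following.

**Assumption 2** (Interior parameter). For some $\gamma\in(0,1]$, the set $\Lambda$ contains every $\Theta$ with $|\Theta-\Theta^*|\le\gamma$.

### 2.3 Risk and sample complexity

We define
$$\mathcal E_n=\mathbb E\min\{1,|\hat\Theta_n-\Theta^*|^2\},\qquad n^*(\alpha)=\min\{n_0\ge1:\ \mathcal E_n\le\alpha^2\text{ for all }n\ge n_0\}.$$

### 2.4 Examples

1. *Polynomial statistics.* Take all monomials of degree between $1$ and $l$ on $[-1,1]^p$. Products of normalized Legendre polynomials form an orthonormal basis, and each is bounded by $3^{l/2}$. The $L^4$ and $L^2$ norms of degree-$l$ polynomials on a convex body agree up to a factor depending only on $l$ (Bourgain, 1991). So Assumption 1 holds with $A=A(l)$.

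2. *The quadratic family.* Take $\mathcal X=[-1,1]^p$, $\Phi(x)=xx^{\mathsf T}$ and symmetric $\Theta$. Then $H_\Theta(x)=x^{\mathsf T}\Theta x-\frac13\operatorname{tr}\Theta$ and $k=p(p+1)/2$. The basis consists of $3x_ix_j$ for $i<j$ and $\frac{\sqrt5}2(3x_i^2-1)$, where $x_i$ here denotes a coordinate. Hence
$$\tfrac4{45}\|\Theta\|_{\mathrm F}^2\le|\Theta|^2\le\tfrac29\|\Theta\|_{\mathrm F}^2,\qquad \tfrac92|x|^2(|x|^2-1)\le|\varphi(x)|^2\le9k.\tag{3}$$
The Hanson–Wright inequality (Rudelson and Vershynin, 2013), in its moment generating function form, gives absolute constants $c_0,C_0$ such that
$$\log Z(M)\le C_0\|M\|_{\mathrm F}^2\quad\text{whenever }\|M\|\le c_0.\tag{4}$$
So Assumption 1 holds with an absolute constant $A$.

By the *Frobenius setting* we mean the quadratic family with $\Lambda=\{\|\Theta\|_{\mathrm F}\le R\}$ and $\|\Theta^*\|_{\mathrm F}\le r$, for fixed $0<r<R$. In this setting constants may depend on $r$ and $R$. By (3), Assumption 2 holds with $\gamma=\min\{1,(R-r)/4\}$, and $\mathcal E_n\asymp\mathbb E\|\hat\Theta_n-\Theta^*\|_{\mathrm F}^2$.

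## 3 Loss function

Define
$$w=\frac kn\,Ze^{-H},\qquad m=\min\{1,w\},\qquad \pi_K=\mathcal U(w>K),$$
so that $\varepsilon=\mathbb E_{\mathcal U}m$. We repeatedly use the change of measure
$$n\,\mathbb E_f[w\,g]=k\,\mathbb E_{\mathcal U}[g].\tag{5}$$
Write $w_t=w(x_t)$, $\varphi_t=\varphi(x_t)$ and $\hat\Delta=\hat\Theta_n-\Theta^*$. Then $\hat\Delta$ minimizes, over $\Lambda-\Theta^*$, the function
$$F(\Delta)=Z\mathcal L_n(\Theta^*+\Delta)=\frac1k\sum_tw_te^{-\langle\Delta,\varphi_t\rangle},\qquad\text{where }\mathbb EF(0)=1.$$
For $K\ge1$ we split the samples by weight:
$$B_K=\frac1k\sum_{t:\,w_t>K}w_t,\qquad G_K=\frac1k\sum_{t:\,w_t\le K}w_t\varphi_t.$$
Let $h(s)=e^{-s}-1+s\ge0$. Discarding the terms with $w_t>K$ gives
$$F(\Delta)\ge F(0)-B_K-\langle G_K,\Delta\rangle+\frac1k\sum_{t:\,w_t\le K}w_t\,h(\langle\Delta,\varphi_t\rangle).\tag{6}$$

**Lemma 1.** Under Assumption 1, for every $K\ge1$ we have $\mathbb EB_K=\pi_K\le\varepsilon$ and $\mathbb E|G_K|^2\le2AK\varepsilon$. Moreover,
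$$1-\pi_K-\mathbb EF(\hat\Delta)\le\mathcal E_n+3\sqrt{AK\varepsilon\,\mathcal E_n}.\tag{7}$$

*Proof.* The first claim follows from (5). Since $\varphi$ is centered, (5) also gives $\mathbb EG_K=-\mathbb E_{\mathcal U}[\varphi1_{w>K}]$. By Bessel's inequality its squared norm is at most $\pi_K$. Further,
$$\mathbb E|G_K-\mathbb EG_K|^2\le\tfrac1k\mathbb E_{\mathcal U}[w1_{w\le K}|\varphi|^2]\le AK\varepsilon.$$
This proves the second claim.

Let $F_K=F(0)-B_K$. It has mean $1-\pi_K$ and, by the same computation, variance at most $K\varepsilon$. Use (6) when $|\hat\Delta|\le1$, and $F\ge0$ otherwise, to get
$$F_K-F(\hat\Delta)\le|G_K|\min\{1,|\hat\Delta|\}+F_K1_{|\hat\Delta|>1}.$$
Since $\mathbb P(|\hat\Delta|>1)\le\mathcal E_n$, Cauchy–Schwarz bounds the expectation of the right side by $\sqrt{2AK\varepsilon\mathcal E_n}+\mathcal E_n+\sqrt{K\varepsilon\mathcal E_n}$. ∎

Inequality (7) reduces a lower bound on the risk to finding one feasible point with small loss.

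## 4 Analysis and Main results

### 4.1 Upper bound

**Theorem 1.** Under Assumption 1, $\mathcal E_n\le C\varepsilon_n$ for all $n$, $\Lambda$ and $\Theta^*\in\Lambda$, where $C$ depends only on $A$.

*Proof.* Let $\kappa=1/(8A)$. Since $\mathcal E_n\le1$, we may assume $\varepsilon\le\kappa$. For a unit vector $v$, define
$$Q(v)=\frac1k\sum_{t:\,w_t\le1}w_t\,1\{|\langle v,\varphi_t\rangle|\ge\tfrac12\}.$$
The Paley–Zygmund inequality gives $\mathcal U(|\langle v,\varphi\rangle|\ge\frac12)\ge4\kappa$. Hence $\mathbb EQ(v)\ge4\kappa-\pi_1\ge3\kappa$.

The sets $\{|\langle v,\varphi\rangle|\ge\frac12\}$ form a class of VC dimension $O(k)$. We apply the maximal inequality for VC classes with envelope $w1_{w\le1}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1):
$$\mathbb E\sup_v|Q(v)-\mathbb EQ(v)|^2\le Ck\cdot\frac n{k^2}\,\mathbb E_f[w^21_{w\le1}]\le C\varepsilon.$$
Thus $\inf_vQ(v)\ge\kappa$ outside an event of probability at most $C\varepsilon$.

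Suppose that this bound on $Q$ holds. Let $\Delta$ be the point of the segment $[0,\hat\Delta]$ with norm $\delta=\min\{1,|\hat\Delta|\}$. Then
$$0\overset{(a)}{\ge}F(\Delta)-F(0)\overset{(b)}{\ge}-B_1-\delta|G_1|+\frac{\kappa\delta^2}{12},$$
where (a) follows from convexity, and (b) follows from (6) because $h(s)\ge\delta^2/12$ for $|s|\ge\delta/2$. Therefore $\delta^2\le C(B_1+|G_1|^2)$. Lemma 1 completes the proof. ∎

### 4.2 Lower bound

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that, for some $\tau>0$,
$$\mathbb E_{\mathcal U}[m|\varphi|^2]\ge\tau k\varepsilon_n.\tag{8}$$
There is $c=c(A,\gamma,\tau)>0$ such that, for every $K\ge1$ with $\pi_K\le c\,\varepsilon_n$,
$$\mathcal E_n\ge c\,\varepsilon_n/K.$$

Since $\mathbb E_{\mathcal U}|\varphi|^2=k$, condition (8) says that the clipped weight does not concentrate where $\varphi$ is unusually short.

The proof is in Appendix A. It takes one gradient step from $\Theta^*$ using clipped weights. Each sample lowers its own term of the loss to first order in the step size. It affects the other terms only to second order, and independence lets us compute that effect directly.

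### 4.3 Sample complexity

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $|\Theta^*|\le\sigma$ with $\sigma>0$.

(a) For $\alpha\le\gamma/2$, we have $Z/2<n^*(\alpha)\le C\alpha^{-2}e^{C\sigma/\alpha}\,kZ$, where $C=C(A)$.

(b) For $\alpha\le\alpha_0(A,\gamma,\sigma)$, we have $n^*(\alpha)>kZ$.

*Proof.* (a) Chebyshev's inequality gives $\varepsilon\le kZe^L/n+\sigma^2/L^2$ for every $L>0$. Take $L=C\sigma/\alpha$ and apply Theorem 1.

For the lower bound, note that $f(H\le0)\le1/Z$. If $n\le Z/2$, then with probability at least $1/2$ every sample has $H(x_t)>0$. In that case $\mathcal L_n$ is strictly decreasing in the direction $\Theta^*$ at every point. So $\hat\Theta_n$ lies on the boundary of $\Lambda$, and $\mathcal E_n\ge\gamma^2/2$.

(b) Take $n=\lceil kZ\rceil$, so that $e^{-H}/2\le w\le e^{-H}$. With $L=\sigma\sqrt{2A}$ we have $\mathcal U(H>L)\le1/(2A)$. Hence $\varepsilon\ge e^{-L}/4$ and $\mathbb E_{\mathcal U}[m|\varphi|^2]\ge ke^{-L}/4$, so (8) holds with $\tau=e^{-L}/4$. Also $\pi_K\le\sigma^2/\log^2K$. Theorem 2 applies with a constant $K$ and bounds $\mathcal E_n$ below by a constant. ∎

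### 4.4 The risk in the quadratic family

**Theorem 3.**

(a) In the Frobenius setting, for $p\ge p_0(r,R)$, every $\Theta^*$, and every $n$ with $\varepsilon_n\le1/2$,
$$\mathbb E\|\hat\Theta_n-\Theta^*\|_{\mathrm F}^2\asymp\varepsilon_n.$$

(b) In the quadratic family, let $\Lambda$ and $\Theta^*$ be arbitrary subject to Assumption 2. If $p\ge p_0(\gamma)$ and $e^{-\sqrt p}\le\varepsilon_n\le1/2$, then
$$c\,\varepsilon_n^{C}\le\mathcal E_n\le C\varepsilon_n,$$
where $c=c(\gamma)$ and $C$ is absolute.

The proof is in Appendix C. Part (a) checks the hypotheses of Theorem 2 using a logarithmic Sobolev inequality. Part (b) also accounts for the bias caused by suppressing the heavy samples.

### 4.5 The threshold

Define
$$J(\beta)=\max_{y\in\mathbb R}\Big\{\log\frac{\sinh y}{y}-\frac{y^2}{4\beta}\Big\}.$$
This function is continuous, and it is positive exactly when $\beta>3/2$. Let $N_r(\alpha)$ be the supremum of $n^*(\alpha)$ over $\|\Theta^*\|_{\mathrm F}\le r$.

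**Theorem 4.** In the Frobenius setting, let $p\ge p_0(r,R)$ and $\alpha\le\alpha_0(r,R)$.

1. If $r<3/2$, then $N_r(\alpha)\asymp p^2/\alpha^2$.
2. If $r=3/2$, then $N_r(\alpha)\asymp p^{9/4}/\alpha^2$.
3. If $r>3/2$, then $N_r(\alpha)=e^{(J(r)+o(1))p}$ as $p\to\infty$ with $\alpha$ fixed.

The finite sample theorem of SSW concerns the penalized form of (1). The exponential failure extends to that form, even if the penalty is tuned with knowledge of $\Theta^*$.

**Proposition 1.** For every $r>3/2$ there is $c>0$ such that, for large $p$, some $\Theta^*$ with $\|\Theta^*\|_{\mathrm F}=r$ has the following property. If $n\le e^{cp}$, then with probability at least $1-e^{-cp}$, every minimizer $\hat\Theta$ of $\mathcal L_n(\Theta)+\lambda\|\Theta\|_{\mathrm F}$, for every $\lambda\ge0$, satisfies $\|\hat\Theta-\Theta^*\|_{\mathrm F}\ge c$. The same holds for minimizers over Frobenius balls of every radius.

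Negative eigenvalues have a different effect.

**Proposition 2.** In the Frobenius setting with $r>3/2$, let $\Theta^*=-r\mathbf 1\mathbf 1^{\mathsf T}/p$. For large $p$ and $C\le n/k\le e^{p^{1/3}}$,
$$\mathbb E\|\hat\Theta_n-\Theta^*\|_{\mathrm F}^2\asymp\frac{(k/n)^{3/(2r)}}{\sqrt{\log(n/k)}}.$$

These three results are proved in Appendix D.

## 5 Consequences for the experiments of SSW

### 5.1 Frobenius norm constraint

SSW use the matrix with entries $p^{-1/2}$ on the diagonal and in the first row and column, and zeros elsewhere. Its squared Frobenius norm is $3-2/p$. Its eigenvalues are $p^{-1/2}$ and $p^{-1/2}(1\pm\sqrt{p-1})$, all at most $\sqrt2<3/2$ in absolute value.

By Lemma 2(a) in Appendix B, both $Z(\Theta^*)$ and $Z(-\Theta^*)$ are bounded. Theorem 3(a) and (13) then give mean squared error $\asymp p^2/n$ on the cube, for any $R>\sqrt3$, large $p$ and $n\ge Cp^2$. This proves the scaling that SSW observed, without its logarithmic factor.

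### 5.2 Maximum norm constraint

Here no positive radius gives polynomial sample complexity. Fix $\beta>0$ smaller than the radius, and fix a small $\alpha$. For $\Theta^*=\beta I$ we have $Z=z^p$ with $z=z(\beta)>1$, and $|\Theta^*|=O(\sqrt p)$. Corollary 1(a) gives
$$\log n^*(\alpha)=p\log z+O(\sqrt p).$$
For $\Theta^*=\beta\mathbf 1\mathbf 1^{\mathsf T}$, restricting the integral to $[\frac12,1]^p$ gives $Z\ge4^{-p}e^{\beta p^2/4-\beta p/3}$. Hence $n^*(\alpha)\ge e^{cp^2}$.

## 6 Conclusion and Remarks

**Conclusion.** Boundedness of the log-density can be replaced by the condition that $\varepsilon_n$ is small. For quadratic statistics of bounded Frobenius norm, the resulting bound cannot be improved at any parameter, once $\varepsilon_n\le1/2$. It gives polynomial sample complexity on the whole ball exactly when $r\le3/2$.

**The exponential cost belongs to the estimator.** In the Frobenius setting, cut the cube into cells of side $2/p$. For $\Theta\in\Lambda$, the energy varies by at most $4R$ on each cell. Conditioning on the cell gives $\operatorname{Var}_{f_\Theta}(H_M)\ge e^{-4R}p^{-4}|M|^2$ for every $M$. The negative log-likelihood is thus strongly convex with this modulus. Constrained maximum likelihood therefore has mean squared error $O(p^{10}/n)$ for every $r$.

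**Scope of the lower bounds.** Theorem 3 makes no lower bound claim when $\varepsilon_n>1/2$. Corollary 1(a) covers the part of that range with $n\le Z/2$. The remaining sample sizes do not affect our statements about $n^*(\alpha)$. We also do not determine the best exponent in Theorem 3(b).

## References

- A. Block and A. Shetty (2026). Partition function estimation under bounded $f$-divergence. Preprint.
- J. Bourgain (1991). On the distribution of polynomials on high dimensional convex sets. *Geometric Aspects of Functional Analysis*.
- S. Chatterjee and P. Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- R. Ellis and C. Newman (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete* 44.
- J. Hainmueller (2012). Entropy balancing for causal effects. *Political Analysis* 20.
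- S. Hayakawa, T. Lyons and H. Oberhauser (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* 185.
- E. Ionides (2008). Truncated importance sampling. *J. Comput. Graph. Statist.* 17.
- Y. Jeon and Y. Lin (2006). An effective method for high-dimensional log-density ANOVA estimation. *Statistica Sinica* 16.
- M. Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
- H. Lee, C. Pabbaraju, A. Sevekari and A. Risteski (2023). Pitfalls of Gaussians as a noise distribution in NCE. *ICLR*.
- S. Mendelson (2015). Learning without concentration. *J. ACM* 62.
- V. Petrov (1975). *Sums of Independent Random Variables*. Springer.
- M. Pihlaja, M. Gutmann and A. Hyvärinen (2010). A family of computationally efficient and simple estimators for unnormalized statistical models. *UAI*.
- M. Rudelson and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
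- J. J. Ryu, A. Shah and G. W. Wornell (2025). A unified view on learning unnormalized distributions via noise-contrastive estimation. *ICML*. arXiv:2409.18209.
- A. Shah, D. Shah and G. W. Wornell (2023). On computationally efficient learning of exponential family distributions. arXiv:2309.06413.
- A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

# Appendix

## A Proof of Theorem 2

We construct a random point $V$, bound its expected loss, and then handle the event that it is infeasible.

**The test point.** Fix $\eta\le1/(3A)$, to be chosen later, and let
$$\xi(x)=\frac\eta k\,m(x)\varphi(x),\qquad\bar\xi=\mathbb E_f\xi,\qquad V=\sum_t(\xi(x_t)-\bar\xi).$$
Both $|\xi|$ and $|\bar\xi|$ are at most $\eta\sqrt{A/k}$. Since $m^2/w\le m$, (5) gives
$$\mathbb E|V|^2\le n\,\mathbb E_f|\xi|^2\le\eta^2A\varepsilon.\tag{9}$$

**Its expected loss.** By independence and (5),
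$$\mathbb EF(V)=\mathbb E_{x\sim\mathcal U}\Big[e^{-\langle\xi(x)-\bar\xi,\varphi(x)\rangle}\chi(x)^{n-1}\Big],\qquad\chi(x)=\mathbb E_{x'\sim f}\,e^{-\langle\xi(x')-\bar\xi,\varphi(x)\rangle}.\tag{10}$$
The exponent in $\chi$ is centered and at most $2\eta A\le1$ in absolute value. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\chi(x)^{n-1}\le e^{q(x)}$, where
$$q(x)=n\,\mathbb E_{x'\sim f}\langle\xi(x'),\varphi(x)\rangle^2\le\frac{\eta^2}k\,\mathbb E_{x'\sim\mathcal U}\big[m(x')\langle\varphi(x'),\varphi(x)\rangle^2\big].$$
Orthonormality in $x'$, together with $m\le1$, gives $q\le\eta^2A$. Orthonormality in $x$ gives $\mathbb E_{\mathcal U}q\le\eta^2A\varepsilon$.

Let $y=-\langle\xi,\varphi\rangle+\langle\bar\xi,\varphi\rangle+q$, so that $|y|\le1$. We have $0\le\langle\xi,\varphi\rangle\le\eta Am$, and by (8) its mean under $\mathcal U$ is at least $\eta\tau\varepsilon$. The term $\langle\bar\xi,\varphi\rangle$ has mean zero and second moment $|\bar\xi|^2\le\eta^2A\varepsilon$. Hence
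$$\mathbb EF(V)\le1+\mathbb E_{\mathcal U}y+\mathbb E_{\mathcal U}y^2\le1-\eta\tau\varepsilon+10\eta^2A^2\varepsilon.$$

**Feasibility.** If $|V|\le\gamma$, then $F(\hat\Delta)\le F(V)$. Otherwise (6) gives $F(\hat\Delta)\le F(0)\le F(V)+B_1+|G_1||V|$. In both cases,
$$F(\hat\Delta)\le F(V)+\gamma^{-2}B_1|V|^2+\gamma^{-1}|G_1||V|^2.$$
Conditionally on any one sample, $|V|^2$ has mean at most $5\eta^2A$. Hence $\mathbb E[B_1|V|^2]\le5\eta^2A\varepsilon$. Expanding the fourth moment and using (9),
$$\mathbb E|V|^4\le3(\mathbb E|V|^2)^2+n\,\mathbb E_f|\xi-\bar\xi|^4\le7\eta^4A^2\varepsilon.$$
Lemma 1 and Cauchy–Schwarz now give $\mathbb E[|G_1||V|^2]\le4\eta^2A^{3/2}\varepsilon$.

**Conclusion.** All error terms are $O(\eta^2\varepsilon)$. For small $\eta=\eta(A,\gamma,\tau)$ we therefore have $\mathbb EF(\hat\Delta)\le1-\eta\tau\varepsilon/2$. If $\pi_K\le\eta\tau\varepsilon/4$, then (7) gives
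$$\eta\tau\varepsilon/4\le\mathcal E_n+3\sqrt{AK\varepsilon\,\mathcal E_n},$$
which implies $\mathcal E_n\ge c\varepsilon/K$. ∎

## B Partition functions in the quadratic family

**Lemma 2.** Let $\|\Theta\|_{\mathrm F}\le r$.

(a) If every eigenvalue of $\Theta$ is at most $\lambda\in(0,3/2)$, then $Z(\Theta)\le C(r,\lambda)$.

(b) If $r=3/2$, then $Z(\Theta)\le Cp^{1/4}$.

(c) If $r>3/2$, then $\log Z(\Theta)\le(J(r)+o(1))p$, uniformly in $\Theta$.

The matrix $r\mathbf 1\mathbf 1^{\mathsf T}/p$ attains (b) up to a constant factor, and attains (c) up to $o(p)$.

*Proof.* Let
$$\psi(s)=\log\frac{\sinh\sqrt s}{\sqrt s}=\sum_{j\ge1}\log\Big(1+\frac s{\pi^2j^2}\Big),\qquad\Psi(s)=p\,\psi(s/p).$$
Both functions are increasing, concave, subadditive, and at most $s/6$.

Let $M\succeq0$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $g$ be a standard Gaussian vector and put $y=(2M)^{1/2}g$. Since $e^{x^{\mathsf T}Mx}=\mathbb E_ge^{\langle y,x\rangle}$, concavity gives
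$$\mathbb E_{\mathcal U}e^{x^{\mathsf T}Mx}=\mathbb E_ge^{\sum_i\psi(y_i^2)}\le\mathbb E_ge^{\Psi(2\sum_j\mu_jg_j^2)}\le\prod_j(1-\tfrac23\mu_j)^{-1/2}.\tag{11}$$
The last step requires $\mu_1<3/2$.

For $M=r\mathbf 1\mathbf 1^{\mathsf T}/p$, the first inequality in (11) is an equality, with value
$$\mathbb E\,e^{\Psi(2rg_1^2)}=\sqrt{\frac p{4\pi r}}\int e^{p(\psi(u^2)-u^2/(4r))}\,du.$$
For $r>3/2$, Laplace's method gives $e^{(J(r)+o(1))p}$. For $r=3/2$, the function $\psi(u^2)-u^2/6$ is negative for $u\ne0$, is at most $-cu^2$ for large $|u|$, and equals $-u^4/180+O(u^6)$ near zero. The value is then $\asymp p^{1/4}$. This proves the last sentence of the lemma.

We next claim that $\log Z(-M)\le C\|M\|_{\mathrm F}^2$ for every $M\succeq0$. Let $M_1$ be the spectral part of $M$ with eigenvalues above $c_0$. Pointwise, $H_{-M_1}\le\frac13\operatorname{tr}M_1\le\|M\|_{\mathrm F}^2/(3c_0)$. The remaining part is covered by (4), which proves the claim.

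Write $\Theta=\Theta_+-\Theta_-$ for the decomposition into positive and negative parts. For $\theta\in(0,1)$, Hölder's inequality now gives
$$\log Z(\Theta)\le\theta\log Z(\Theta_+/\theta)+\frac{C\|\Theta_-\|_{\mathrm F}^2}{1-\theta}.\tag{12}$$

(a) Fix $\theta\in(2\lambda/3,1)$ and apply (11) to $\Theta_+/\theta$. It remains to note that $(1-\frac23\mu)^{-1/2}e^{-\mu/3}\le e^{C\mu^2}$ for $0\le\mu\le\lambda/\theta$.

(b) First let $M\succeq0$ with $\|M\|_{\mathrm F}\le3/2$. Then $\mu_j\le3/(2\sqrt2)$ for $j\ge2$. Subadditivity gives
$$\Psi\Big(2\sum_j\mu_jg_j^2\Big)\le\Psi(3g_1^2)+\frac13\sum_{j\ge2}\mu_jg_j^2.$$
Treating the terms $j\ge2$ as in (a), we get $Z(M)\le Cp^{1/4}$.

For general $\Theta$, use (12) with $\theta=\frac23\|\Theta_+\|_{\mathrm F}$. The last term is bounded because $\|\Theta_-\|_{\mathrm F}^2\le\frac94(1-\theta^2)$. If $\theta\in\{0,1\}$, then $\Theta$ is semidefinite and is already covered.

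(c) For $r'>r$, the definition of $J$ gives $\Psi(s)\le pJ(r')+s/(4r')$. The traces of $\Theta_\pm$ are at most $r\sqrt p$. Applying the first inequality in (11) to $\Theta_+$,
$$Z(\Theta)\le e^{r\sqrt p+pJ(r')}\prod_j(1-\mu_j/r')^{-1/2}\le e^{pJ(r')+C(r,r')\sqrt p}.$$
Finally let $r'\downarrow r$. ∎

## C Proof of Theorem 3

Both upper bounds follow from Theorem 1. We first prove a tail estimate and then the two lower bounds.

**Lemma 3.** Let $\|\Theta^*\|_{\mathrm F}\le r$ and $\pi_1\le1/2$. Then $\pi_K\le Cr^2\pi_1/\log^2K$ for all $K>1$, with $C$ absolute.

*Proof.* We may assume $\pi_1>0$. The uniform measure on the cube is a Lipschitz image of the Gaussian measure. It therefore satisfies $\operatorname{Ent}(\zeta^2)\le C\,\mathbb E_{\mathcal U}|\nabla\zeta|^2$ for Lipschitz $\zeta$, with $C$ absolute (Ledoux, 2001, Chapter 5).

Take $\zeta=\min\{1,(\log w)_+/\log K\}$. It is supported on a set of measure $\pi_1$ and equals one on $\{w>K\}$. By Jensen's inequality,
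$$\operatorname{Ent}(\zeta^2)\ge\mathbb E_{\mathcal U}[\zeta^2]\log(1/\pi_1)\ge\pi_K\log(1/\pi_1).$$
The matrix $(\Theta^*)^2/r^2$ has trace at most one, so (11) gives $\mathbb E_{\mathcal U}e^{|\Theta^*x|^2/r^2}\le\sqrt3$. We have $|\nabla\log w|=2|\Theta^*x|$. Jensen's inequality, conditionally on $\{w>1\}$, then gives
$$\mathbb E_{\mathcal U}|\nabla\zeta|^2\le\frac{4r^2\pi_1\log(\sqrt3/\pi_1)}{\log^2K}\le\frac{8r^2\pi_1\log(1/\pi_1)}{\log^2K}.$$
Combine the two displays and cancel $\log(1/\pi_1)$. ∎

### C.1 Part (a)

Let $m_0=\min\{1,kZ/n\}$. By (3) and Chebyshev's inequality, $\mathcal U(H\le r)\ge7/9$. Hence
$$\varepsilon\ge\tfrac79e^{-r}\min\{1,kZ/n\}.\tag{13}$$
Let $\rho=\min\{1/6,1/(36r)\}$ and $\mathcal S=\{|x|^2\le\rho p\}$. Hoeffding's inequality gives $\mathcal U(\mathcal S)\le e^{-p/18}$. On $\mathcal S$ we have $-H\le r\rho p+r\sqrt p$. For large $p$, it follows that
$$\mathbb E_{\mathcal U}[m1_{\mathcal S}]\le m_0e^{r\sqrt p-p/36}\le\varepsilon/2.$$
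Outside $\mathcal S$, (3) gives $|\varphi|^2\ge2\rho^2k$ for large $p$. So (8) holds with $\tau=\rho^2$.

Since $\pi_1\le\varepsilon\le1/2$, Lemma 3 supplies a constant $K=K(r,R)$ to which Theorem 2 applies. ∎

### C.2 Part (b)

Let $\mathcal S=\{|x|^2\le p/6\}$. Then $\mathcal U(\mathcal S)\le e^{-p/18}\le\varepsilon/2$, and $|\varphi|^2\ge k/5$ outside $\mathcal S$ for large $p$. So (8) holds with $\tau=1/10$. Let $c_1$ be the corresponding constant in Theorem 2. Put
$$\delta=\delta_0\varepsilon^2,\qquad a=5\log(1/\delta),\qquad K=\delta^{-5A-3},$$
where $\delta_0=\delta_0(\gamma)$ is small. In particular, $Aa^2e^{Aa}/K\le\delta^2$.

If $\pi_K\le c_1\varepsilon$, Theorem 2 proves the claim. We therefore assume $c_1\varepsilon<\pi_K\le1/2$, which forces $\Theta^*\ne0$.

**The bias.** Let $b=\mathbb E_{\mathcal U}[\varphi1_{w\le K}]$, so that $|b|\le1$. The variable $Y=-H/|\Theta^*|$ is centered with unit variance. Assumption 1 and Hölder's inequality give $\mathbb E_{\mathcal U}|Y|\ge A^{-1/2}$.

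Consider the integral of $Y$ over its top $u$-fraction, as a function of $u\in[0,1]$. It is concave, vanishes at both endpoints, and has maximum $\frac12\mathbb E_{\mathcal U}|Y|$. Since $\{w>K\}$ is an upper level set of $Y$ with mass at most $1/2$,
$$|b|\ge\mathbb E_{\mathcal U}[Y1_{w>K}]\ge\frac{\pi_K}{2\sqrt A}\ge c\varepsilon.$$

**The test point.** Let $\xi=\frac ak\varphi1_{w>K}$ and $\bar\xi=\mathbb E_f\xi$. For a small constant $s\le\gamma/3$, let
$$V=sb+\sum_t\xi(x_t)-(n-1)\bar\xi.$$
Define $\chi$ as in (10), with this $\xi$. From $e^{-y}\le1-y+y^2e^{|y|}$, (5) and orthonormality,
$$\mathbb E_{x'\sim f}\,e^{-\langle\xi(x'),\varphi(x)\rangle}\le1-\langle\bar\xi,\varphi(x)\rangle+\frac{Aa^2e^{Aa}}{nK}.$$
Hence $\chi^{n-1}\le e^{\delta^2}$. Also $e^{-\langle\xi,\varphi\rangle}\le1_{w\le K}+\delta+1_{\mathcal S}$. Arguing as for (10),
$$\mathbb EF(V)\le e^{\delta^2}\,\mathbb E_{\mathcal U}\big[e^{-s\langle b,\varphi\rangle}(1_{w\le K}+\delta+1_{\mathcal S})\big].$$
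For small $s$, (3) and (4) give $\mathbb E_{\mathcal U}h(s\langle b,\varphi\rangle)\le Cs^2|b|^2\le s|b|^2/2$ and $\mathbb E_{\mathcal U}e^{-2s\langle b,\varphi\rangle}\le4$. For large $p$ we have $\mathcal U(\mathcal S)\le\delta^2$. Writing $e^{-y}=1-y+h(y)$ in the first term and using Cauchy–Schwarz in the other two,
$$\mathbb EF(V)\le1-\pi_K-s|b|^2/2+C\delta.$$

**Feasibility.** For large $p$, $|\xi|\le a\sqrt{A/k}\le\gamma/3$, because $a=O(\sqrt p)$. Also $n\mathbb E_f|\xi|^2\le Aa^2/K\le\delta^2$. By Chebyshev's inequality, conditionally on any one sample, $|V|>\gamma$ with probability at most $9\delta^2/\gamma^2$. Hence
$$\mathbb EF(\hat\Delta)\le\mathbb EF(V)+\mathbb E[F(0)1_{|V|>\gamma}]\le\mathbb EF(V)+9\delta^2/\gamma^2.$$

**Conclusion.** For small $\delta_0$, the left side of (7) is at least $c\varepsilon^2$. Therefore $\mathcal E_n\ge c\varepsilon^3/K\ge c\varepsilon^C$. ∎

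## D Proofs for Section 4.5

### D.1 Proof of Theorem 4

**Upper bounds.** Theorem 1 gives
$$\mathcal E_n\le C\,\mathbb E_{\mathcal U}w=C\,\frac kn\,Z(\Theta^*)Z(-\Theta^*).$$
If $r<3/2$, both partition functions are bounded by Lemma 2(a). If $r=3/2$, one of $\pm\Theta^*$ has all eigenvalues at most $3/(2\sqrt2)$. Lemma 2(a) and (b) then bound the product by $Cp^{1/4}$. If $r>3/2$, combine Corollary 1(a) with Lemma 2(c).

**Lower bounds.** Take $\Theta^*=r\mathbf 1\mathbf 1^{\mathsf T}/p$. Then $H\ge-r/3$, so $\varepsilon\le e^{r/3}kZ/n$. For $n\ge2e^{r/3}kZ$, Theorem 3(a) and (13) give $\mathcal E_n\asymp kZ/n$. Thus $n^*(\alpha)\asymp kZ/\alpha^2$ for small $\alpha$. Now use $Z\ge1$ when $r<3/2$, and the last sentence of Lemma 2 otherwise. ∎

### D.2 Proof of Proposition 1

Fix $\beta\in(3/2,r)$ and put $\omega=\sqrt{r^2-\beta^2}$. Let $v=(1,\dots,1,0)/\sqrt{p-1}$, let $e_p$ be the last coordinate vector, and take
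$$\Theta^*=\beta vv^{\mathsf T}+\omega e_pe_p^{\mathsf T}.$$
Let $\rho=J(\beta)/(2\beta)$. Under $f$ the last coordinate is independent of the others. Lemma 2 in dimension $p-1$ therefore gives
$$f\big(\langle v,x\rangle^2\le\rho p\big)\le\frac{e^{\beta\rho p}}{\mathbb E_{\mathcal U}e^{\beta\langle v,x\rangle^2}}=e^{-(J(\beta)/2+o(1))p}.$$
By a union bound, all samples satisfy $\langle v,x_t\rangle^2>\rho p$ with the stated probability.

On this event, let $\hat\Theta$ be any of the minimizers in the statement. If $\hat\Theta=0$, its error is $r$. Otherwise the first-order condition gives $\mu\ge0$ and a probability vector $(a_t)$ with
$$\mu\hat\Theta=\sum_ta_t\big(x_tx_t^{\mathsf T}-\tfrac13I\big).$$
Hence $\mu\,v^{\mathsf T}\hat\Theta v\ge\rho p-\frac13$ and $\mu\hat\Theta_{pp}\le\frac23$. For large $p$, this forces $\mu>0$ and $\hat\Theta_{pp}\le v^{\mathsf T}\hat\Theta v/(\rho p)$.

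If $\|\hat\Theta-\Theta^*\|_{\mathrm F}\le\omega/2$, then $\hat\Theta_{pp}\ge\omega/2$ and $v^{\mathsf T}\hat\Theta v\le2r$. This is a contradiction for large $p$. ∎

### D.3 Proof of Proposition 2

Let $S=\sqrt{3/p}\,\langle\mathbf 1,x\rangle$ and $T=n/k$. Then $H=-\frac r3(S^2-1)$, so $1\le Z\le e^{r/3}$. Consequently
$$\varepsilon\asymp\frac1T\,\mathbb E_{\mathcal U}\min\{T,e^{rS^2/3}\}=\frac1T\Big(1+\int_0^{\log T}e^u\,\mathcal U(S^2>3u/r)\,du\Big).$$
Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) gives, for large $p$,
$$\mathcal U(|S|>s)\asymp\frac{e^{-s^2/2}}{1+s}\qquad\text{uniformly in }0\le s\le2p^{1/6}.$$
The integrand is therefore $\asymp e^{(1-3/(2r))u}/\sqrt{1+u}$. Since $r>3/2$, the upper endpoint dominates, and
$$\varepsilon\asymp\frac{T^{-3/(2r)}}{\sqrt{\log T}}.$$
This is at most $1/2$ for $T\ge C$, so Theorem 3(a) completes the proof. ∎
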